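# Ordering First Arrival Position Channels: What a Vertical Drift Can and Cannot Compensate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a stronger vertical drift makes up for a longer distance or a different parallel drift in a first arrival position channel. All drifts are constant, with vertical components pointing toward the receiver. Fix a reference channel, fix the distance and parallel drift of a second channel, and let the vertical drift of the second grow. It always becomes more capable than the reference. It becomes less noisy if and only if its distance is at most that of the reference. The reference becomes a degraded version of it if and only if its distance is strictly smaller, or the distances are equal and the parallel drifts are *resonant*. In three or more spatial dimensions, resonance means that the normalized parallel drifts coincide. In two, it means that their difference times the distance is a multiple of $2\pi$. We give explicit sufficient drifts in every positive case. Off resonance, we determine the least drift giving degradedness, up to $o(1)$, as the two distances merge.

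## I. Introduction

In diffusion-based molecular communication, a message can be carried by the time at which a molecule is released [1] or by the place [2]. In the second case, the receiver records where the molecule first meets an absorbing plane. This gives the first arrival position (FAP) channel
$$Y=X+N, \tag{1}$$
where $X,Y,N\in\mathbb R^d$ and the fluid has dimension $d+1$. The law of $N$ depends on the distance, the vertical drift and the parallel drift.

Lo, Lee and Hsieh [3] studied the vertically-drifted (VDFAP) case, in which the parallel drift is zero. They computed the characteristic function (CF) of the noise, proved a weak stability property, and for $d=2$ bounded the capacity
$$C(\Sigma)=\sup_{\mathbb E[XX^{\mathsf T}]\preceq\Sigma} I(X;Y). \tag{2}$$
The dependence of such bounds on drift and distance is plotted in [4], and achievable rates are computed against the drift in [5]. More recent work gives the high-power expansion of the capacity [6] and studies the support of optimal inputs [7].

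The choice of the VDFAP family in [3] comes with the intuition that vertical drift helps. We ask how far this help goes. *Can enough vertical drift make one FAP channel better than another for all inputs at once, even when their distances or parallel drifts differ?* To our knowledge this has not been studied. Weak stability only compares channels that have the same drift.

There are three classical meanings of "better": degradedness [8], and the less noisy and more capable orders [9]. We answer the question for all three and for every $d\ge1$. Let the reference channel $W'$ have distance $\lambda'$, normalized parallel drift $w'$ and any positive vertical drift. Let $W$ have distance $\lambda$ and normalized parallel drift $w$. In Table I, "yes" means that $W$ dominates $W'$ for all sufficiently large vertical drifts, and "never" means that it does so for none.

**Table I. Can vertical drift make $W$ dominate $W'$?**

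| | degraded | less noisy | more capable |
|---|---|---|---|
| $\lambda<\lambda'$ | yes | yes | yes |
| $\lambda=\lambda'$, resonant | yes | yes | yes |
| $\lambda=\lambda'$, not resonant | never | yes | yes |
| $\lambda>\lambda'$ | never | never | yes |

Here *resonant* means $w=w'$ when $d\ge2$, and $\lambda'(w'-w)\in2\pi\mathbb Z$ when $d=1$. For example, take $d=1$ and $\lambda=\lambda'=1$, and let $W'$ be the VDFAP channel with unit drift. If $w=2\pi$, a vertical drift of $110$ lets the receiver of $W$ simulate $W'$ exactly. If $w=\pi$, no vertical drift does, although a drift of $9$ already makes $W$ less noisy.

Several ingredients are known. Degradedness of additive channels reduces to convolution [10], [11], and it differs from comparison by mutual information [12]. The $\chi^2$ approach to the less noisy order is due to Makur and Polyanskiy [13], who also studied additive noise on finite groups. The closest antecedent of resonance is the work of Berger [14]. For a law on $\mathbb R$ consisting of an atom and a density, with a zero-free CF, he showed that the signed Lévy density has a singularity $m/z$, where $m$ is a winding number. He also gave an example with $m=2$. In our problem the parallel drifts prescribe $m=\lambda(w'-w)/\pi$, and we show that every even value is attainable.

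Section II sets up the model. Section III extracts what we need from the CF. Section IV proves Table I with explicit drifts and finds the critical drift near equal distances. Section V concludes.

## II. System Model

The transmitter and receiver are parallel hyperplanes at distance $\lambda>0$. As in [3], we assume the following.

- One molecule is released per channel use, at a position chosen exactly.
- The transmitter plane does not obstruct the molecule.
- The receiver absorbs the molecule at first contact and reports only its position.
- Different molecules move independently, with constant drift and diffusion coefficient $\sigma^2/2$.

Drifts are normalized by dividing by $\sigma^2$. We write $u>0$ for the component toward the receiver, which is $|u|$ in [3], and $w\in\mathbb R^d$ for the parallel component. The *speed* is $a=(u^2+\|w\|^2)^{1/2}$. The channel is denoted by $W(u,w,\lambda)$.

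The noise is $N=wT+\sqrt T\,Z$. Here $Z$ is standard Gaussian, and the independent normalized travel time $T$ is inverse Gaussian, with $\mathbb E e^{-qT}=\exp\{-\lambda(\sqrt{u^2+2q}-u)\}$. Put
$$\nu=\frac{d+1}2,\qquad c_d=\frac{\Gamma(\nu)}{\pi^\nu},\qquad \kappa(t)=\frac{t^\nu K_\nu(t)}{2^{\nu-1}\Gamma(\nu)},$$
where $K_\nu$ is the modified Bessel function of the second kind, so that $\kappa(0)=1$. The noise density is [3], [15]
$$f(n)=c_d\lambda\, e^{\lambda u+w\cdot n}\,\frac{\kappa\big(a\sqrt{\|n\|^2+\lambda^2}\big)}{(\|n\|^2+\lambda^2)^{\nu}}. \tag{3}$$

We compare $W=W(u,w,\lambda)$ with $W'=W(u',w',\lambda')$. A prime always refers to the second channel and never denotes a derivative. Throughout,
$$b=a-a',\qquad \Delta=\|w-w'\|,\qquad \theta=\lambda'(w'-w).$$
Resonance is equivalent to $e^{i\theta\cdot e}=1$ for every unit vector $e$, because the unit sphere is connected for $d\ge2$.

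Logarithms are natural, and $D$ is relative entropy. The three orders are as follows.

1. $W\succeq_{\rm deg}W'$ if some Markov kernel maps $f(\cdot-x)$ to $f'(\cdot-x)$ for every $x$.
2. $W\succeq_{\rm ln}W'$ if $D(f*\mu_1\|f*\mu_0)\ge D(f'*\mu_1\|f'*\mu_0)$ for all input laws $\mu_0,\mu_1$. This is the divergence form of the condition $I(U;Y)\ge I(U;Y')$ for all chains $U\to X\to(Y,Y')$.
3. $W\succeq_{\rm mc}W'$ if $I(X;Y)\ge I(X;Y')$ for every input law.

Each order is transitive and implies the next. Each gives $C(\Sigma)\ge C'(\Sigma)$ for all $\Sigma$ simultaneously.

## III. The Characteristic Function and Channel Comparison

Conditioning on $T$ gives the CF
$$\Phi(\omega)=e^{-\lambda(S(\omega)-u)},\qquad S(\omega)=\sqrt{u^2+\omega\cdot\omega-2i\,w\cdot\omega}, \tag{4}$$
with the principal square root. This is a normal inverse Gaussian CF [16]. It has no zeros, so we may define $R=\Phi'/\Phi$.

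The following estimates are proved in Appendix A. The function $\rho=-\frac{d}{dt}\log\kappa$ satisfies
$$\frac t{t+d}\le\rho(t)\le1,\qquad \log\frac{\kappa(a'r)}{\kappa(ar)}\ge\frac14\min\Big\{\frac{b^2r^2}d,\,br\Big\}\quad(b,r\ge0). \tag{5}$$
With $\Lambda=2a+2(d+1)/\lambda$,
$$\|\nabla\log f-w\|\le a+\frac{d+1}{2\lambda},\qquad \|\nabla\log f\|\le\Lambda,\qquad\|\nabla^2\log f\|\le\Lambda^2. \tag{6}$$
For fixed parameters,
$$f(n)\asymp e^{w\cdot n-a\|n\|}(1+\|n\|)^{-(d+2)/2}. \tag{7}$$
Finally, write $\hat\omega=\omega/\|\omega\|$. If $s\in\mathbb R^d$ and $\|w+s\|<a$, then $S=S(\omega-is)$ obeys
$$\|\omega\|\le\operatorname{Re}S\le\sqrt{a^2+\|\omega\|^2},\qquad \big|S-\|\omega\|+i(w+s)\cdot\hat\omega\big|\le\frac{a^2}{2\|\omega\|}. \tag{8}$$

### A. Lévy Density and a Monotonicity Property

The Lévy representation of the inverse Gaussian law turns (4) into
$$\log\Phi(\omega)=\lambda\int_0^\infty\big(e^{it\,w\cdot\omega-t\|\omega\|^2/2}-1\big)\frac{e^{-u^2t/2}}{\sqrt{2\pi t^3}}\,dt. \tag{9}$$
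The first exponential is the CF of $\mathcal N(wt,t\mathbb I_d)$. Integrating its density over $t$ gives
$$\log\Phi(\omega)=\frac{i\lambda\, w\cdot\omega}u+\int(e^{i\omega\cdot z}-1-i\omega\cdot z)\,j(z)\,dz,\qquad j(z)=c_d\lambda\, e^{w\cdot z}\frac{\kappa(a\|z\|)}{\|z\|^{d+1}}. \tag{10}$$

By (4), increasing $\lambda$ adds independent FAP noise. This is the weak stability of [3]. By (9), lowering the vertical drift from $u$ to $u'$ adds independent compound Poisson noise, whose jump intensity $j'-j$ has total mass $\lambda(u-u')$. Hence
$$w=w',\quad u\ge u',\quad\lambda\le\lambda'\quad\Longrightarrow\quad W\succeq_{\rm deg}W'. \tag{11}$$
In particular, each of the three relations persists when $u$ increases.

### B. Conditions on the Ratio of Characteristic Functions

We have
$$W\succeq_{\rm deg}W'\iff R\text{ is a CF}, \tag{12}$$
$$W\succeq_{\rm ln}W'\ \Longrightarrow\ |R|\le1\ \Longrightarrow\ \lambda\le\lambda'. \tag{13}$$
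The equivalence (12) is Boll's theorem [10], [11] in this setting. We include a proof because the same argument gives (13).

*Proof.* If $R$ is a CF, adding independent noise with that CF degrades $W$ to $W'$.

For the other claims, take $X\sim\mathcal N(0,s^2\mathbb I_d)$ and let $s\to\infty$. The total variation distance between $(N,Y)$ and the independent pair $(N,X)$ tends to zero. Therefore $\mathbb E[e^{i\omega\cdot N}\mid Y]\to\Phi(\omega)$ in $L^1$.

Suppose a degrading kernel produces $\tilde Y$ from $Y$. Then $\tilde Y-X=N+(\tilde Y-Y)$ has density $f'$, and $\tilde Y$ is independent of $N$ given $Y$. Thus
$$\Phi'(\omega)=\Phi(\omega)\,\mathbb E e^{i\omega\cdot(\tilde Y-Y)}+o(1).$$
So $R$ is a continuous pointwise limit of CFs, and it is a CF by Lévy's continuity theorem.

Now suppose $W\succeq_{\rm ln}W'$. For bounded real $g$, perturb the input law by the factor $1+\varepsilon(g-\mathbb Eg(X))$. Comparing the divergences at order $\varepsilon^2$ gives
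$$\operatorname{Var}\mathbb E[g(X)\mid Y]\ge\operatorname{Var}\mathbb E[g(X)\mid Y'].$$
Add these inequalities for $g=\cos(\omega\cdot x)$ and $g=\sin(\omega\cdot x)$, with $\omega\ne0$. The left side becomes
$$\mathbb E\big|\mathbb E[e^{i\omega\cdot N}\mid Y]\big|^2-|\mathbb Ee^{i\omega\cdot X}|^2\longrightarrow|\Phi(\omega)|^2,$$
and the right side tends to $|\Phi'(\omega)|^2$. Hence $|R|\le1$. By (8), $\log|R(\omega)|/\|\omega\|\to\lambda-\lambda'$ as $\|\omega\|\to\infty$, so $\lambda\le\lambda'$. ∎

### C. Necessary Drift

Let $J'=\sup_{x\ne0}2D(f'(\cdot-x)\|f')/\|x\|^2$, which is positive. Then
$$W\succeq_{\rm mc}W'\quad\Longrightarrow\quad b\ge\Delta\quad\text{and}\quad\frac u\lambda+\frac1{\lambda^2}\ge J'. \tag{14}$$

*Proof.* For the input $(1-\varepsilon)\delta_0+\varepsilon\delta_x$, we have $I(X;Y)/\varepsilon\to D(f(\cdot-x)\|f)$ as $\varepsilon\to0$. Hence
$$D(f(\cdot-x)\|f)\ge D(f'(\cdot-x)\|f').$$
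Put $x=re$ with $\|e\|=1$, divide by $r$, and let $r\to\infty$. By (7), $a-w\cdot e\ge a'-w'\cdot e$. Since $e$ is arbitrary, $b\ge\Delta$.

Revealing $T$ can only increase the divergence, so $D(f(\cdot-x)\|f)\le\frac12\|x\|^2\,\mathbb E[1/T]$. Finally, $\mathbb E[1/T]=\int_0^\infty\mathbb Ee^{-qT}dq=u/\lambda+1/\lambda^2$. ∎

## IV. The Three Orders on FAP Channels

### A. Degradedness

If $\lambda>\lambda'$, degradedness fails by (13). If $\lambda<\lambda'$, then
$$b\ge\Delta\max\Big\{4,\sqrt{d/\log(\lambda'/\lambda)}\Big\}\quad\Longrightarrow\quad W\succeq_{\rm deg}W'. \tag{15}$$
If $\lambda=\lambda'$, then
$$W\succeq_{\rm deg}W'\quad\Longrightarrow\quad\text{resonance}, \tag{16}$$
$$\text{resonance and }\ b\ge16\sqrt{\Delta(a'+\Delta)}\quad\Longrightarrow\quad W\succeq_{\rm deg}W'. \tag{17}$$

*Proof.* For (15), put $\eta=\log(\lambda'/\lambda)$ and $r=\|z\|$. By (5) and (10),
$$\log\frac{j'(z)}{j(z)}\ge\eta-\Delta r+\frac14\min\Big\{\frac{b^2r^2}d,\,br\Big\}.$$
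The hypothesis gives both $br/4\ge\Delta r$ and $\eta+b^2r^2/(4d)\ge br\sqrt{\eta/d}\ge\Delta r$. Thus $j'\ge j$, so $R$ is an infinitely divisible CF and (12) applies.

For (16), let $R$ be the CF of a random vector $B$, and let $e$ be a unit vector. By (8),
$$\lim_{t\to\infty}R(te)=e^{-\lambda(u-u')}e^{i\theta\cdot e}.$$
On the other hand, dominated convergence gives
$$\lim_{L\to\infty}\frac1L\int_0^LR(te)\,dt=\mathbb P(e\cdot B=0).$$
The two limits agree, so $e^{i\theta\cdot e}$ is a nonnegative real number. It therefore equals $1$.

When $w=w'$, (17) is (11). The remaining case is $d=1$ and $\theta\in2\pi\mathbb Z\setminus\{0\}$. There $j'-j$ is negative on one side of the origin for every $u$, so the argument for (15) cannot work. Appendix B constructs the degrading noise in this case. ∎

### B. The Less Noisy Order

Resonance plays no role in this order. If $\lambda\le\lambda'$, then
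$$b\ge(d+1)\Big(1+\frac d{4\lambda'a'}\Big)\Delta\quad\Longrightarrow\quad W\succeq_{\rm ln}W'. \tag{18}$$
The condition $\lambda\le\lambda'$ is necessary by (13), and the linear dependence on $\Delta$ is necessary by (14).

*Proof.* By (11), we may assume $\lambda=\lambda'$. Join the channels by the path
$$w_t=w+t(w'-w),\qquad a_t=a-tb,\qquad 0\le t\le1.$$
By convexity of the norm, $a_t-\|w_t\|$ is bounded below by a positive constant. So the path consists of FAP channels, with densities $f_t$ and Lévy densities $j_t$. From (10),
$$k_t(z):=\partial_tj_t(z)=j_t(z)\big[(w'-w)\cdot z+b\|z\|\rho(a_t\|z\|)\big], \tag{19}$$
and $\int\|z\|\,|k_t(z)|\,dz<\infty$. Differentiating (10) and inverting the Fourier transform gives, for some $\beta_t\in\mathbb R^d$,
$$\partial_tf_t=-\beta_t\cdot\nabla f_t+\int[f_t(\cdot-z)-f_t]\,k_t(z)\,dz. \tag{20}$$
The jump rate $k_t$ takes negative values when $w\ne w'$. We show that this evolution decreases relative entropy nonetheless.

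For output densities $p_0,p_1$, Taylor's formula gives
$$D(p_1\|p_0)=\int_0^1(1-s)\int\frac{(p_1-p_0)^2}{(1-s)p_0+sp_1}\,dy\,ds.$$
Fix $s\in(0,1)$ and input laws $\mu_0,\mu_1$. Put
$$h=f_t*(\mu_1-\mu_0),\qquad p=f_t*\big((1-s)\mu_0+s\mu_1\big),\qquad g=h/p.$$
It suffices to show that $F(t)=\int h^2/p$ is nonincreasing.

The function $g$ is bounded, and it is Lipschitz by (6). Also $|\partial_tf_t(n)|\le Ce^{-c\|n\|}$ along the path. Hence $dF/dt=\int(2g\,\partial_th-g^2\partial_tp)$. Both $h$ and $p$ satisfy (20). The drift term contributes $-\int\beta_t\cdot\nabla(h^2/p)=0$. In the jump term, the coefficient of $k_t(z)$ at the point $y$ is
$$-p(y-z)\big(g(y)-g(y-z)\big)^2+(g^2p)(y-z)-(g^2p)(y).$$
Its $L^1$ norm in $y$ is $O(\|z\|)$, so Fubini's theorem applies. The last two terms cancel on integration over $y$. Symmetrizing under $(x,z)\mapsto(x+z,-z)$, we obtain
$$\frac{dF}{dt}=-\frac12\iint\big[k_t(z)p(x)+k_t(-z)p(x+z)\big]\big(g(x+z)-g(x)\big)^2dx\,dz. \tag{21}$$

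We claim that the bracket is nonnegative. Put
$$A_+=j_t(z)p(x),\qquad A_-=j_t(-z)p(x+z),\qquad \zeta=a_t\|z\|,\qquad K=1+\frac{d+1}{4\lambda'a'}.$$
The gradient $\nabla\log p$ is an average of translates of $\nabla\log f_t$, so it satisfies the first bound in (6). Since $j_t(z)/j_t(-z)=e^{2w_t\cdot z}$,
$$\Big|\log\frac{A_+}{A_-}\Big|\le\Big(\|w_t\|+a_t+\frac{d+1}{2\lambda'}\Big)\|z\|\le2K\zeta.$$
By (5), it follows that
$$\frac{|A_+-A_-|}{A_++A_-}\le\tanh(K\zeta)\le\min\{1,K\zeta\}\le(1+dK)\frac\zeta{\zeta+d}\le(1+dK)\rho(\zeta).$$
By (19), the bracket in (21) is therefore at least
$$(A_++A_-)\,\|z\|\,\rho(\zeta)\,\big[b-(1+dK)\Delta\big].$$
The hypothesis of (18) says exactly that $b\ge(1+dK)\Delta$. ∎

### C. The More Capable Order

In this order, vertical drift compensates for any distance. For all $\lambda,\lambda'>0$,
$$a\ge1600\,d^3\max\{\lambda,\lambda'\}\,\Lambda'^2+2(d+1)\|w\|\quad\Longrightarrow\quad W\succeq_{\rm mc}W'. \tag{22}$$
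Together with (14), this shows that for fixed $W'$ and $\lambda\ge\lambda'$, the least sufficient speed is of order $\lambda+\Delta$, with constants depending only on $W'$ and $d$.

We deduce (22) from a criterion for general additive noise. Let $N$ have a density. Let $N'$ have a positive $C^2$ density $f'$ with $\|\nabla\log f'\|\le L$ and $\|\nabla^2\log f'\|\le L^2$. Then
$$\mathbb Ee^{2L\|N\|}\le\tfrac{11}{10}\quad\Longrightarrow\quad I(X;X+N)\ge I(X;X+N')\ \text{ for every input }X. \tag{23}$$

*Proof of (23).* Take $X,N,N'$ independent, and put $V=X+N+N'$. Both $X\to Y\to V$ and $X\to Y'\to V$ are Markov chains. Therefore
$$I(X;Y)=I(X;V)+I(X;N'\mid V),\qquad I(X;Y')=I(X;V)+I(X;N\mid V).$$
Given $V$, the input $X$ is equivalent to $M=V-X=N+N'$. Given $V$ and $M=m$, the noise $N$ has law
$$Q_m(dn)\propto f'(m-n)\,\mathbb P(N\in dn),$$
and $N'=m-N$ has a law that we call $P_m$. It suffices to show that, for every law of $M$, the channel $m\mapsto P_m$ carries at least as much information as $m\mapsto Q_m$. Call these two informations $I_P$ and $I_Q$. We bound each by pairwise divergences, a standard device (see [17]).

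Put $\tau=\mathbb E[\|N\|^2e^{L\|N\|}]/\mathbb Ee^{-L\|N\|}$. The inequality $x^2e^x\le e^{2x}-1$ for $x\ge0$ and Jensen's inequality give
$$L^2\tau\le\tfrac1{10}\sqrt{\tfrac{11}{10}}<\tfrac18.$$
Fix $m,\tilde m$, let $r=\|m-\tilde m\|$, and define
$$\psi(n)=\log\frac{f'(m-n)}{f'(m)}-\log\frac{f'(\tilde m-n)}{f'(\tilde m)}.$$
The derivative bounds give $|\psi(n)|\le\|n\|\min\{2L,L^2r\}$.

The laws $Q^t\propto e^{t\psi}Q_{\tilde m}$, $0\le t\le1$, join $Q_{\tilde m}$ to $Q_m$. Each is obtained from the law of $N$ by a weight between $e^{-L\|n\|}$ and $e^{L\|n\|}$, followed by normalization. Each therefore has second moment at most $\tau$. Since $\frac d{dt}\mathbb E_{Q^t}\phi=\operatorname{Cov}_{Q^t}(\phi,\psi)$, the choices $\phi=\psi$ and $\phi(n)=n$ give
$$D(Q_m\|Q_{\tilde m})+D(Q_{\tilde m}\|Q_m)\le\tau\min\{4L^2,L^4r^2\}, \tag{24}$$
$$\|\mathbb E_{Q_m}N-\mathbb E_{Q_{\tilde m}}N\|\le\tau L^2r\le r/8. \tag{25}$$
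Let $\tilde M$ be an independent copy of $M$. Convexity of $D$ and (24) yield
$$I_Q\le\mathbb E\,D(Q_M\|Q_{\tilde M})\le\mathbb E\min\Big\{\frac14,\frac{L^2\|M-\tilde M\|^2}{16}\Big\}. \tag{26}$$

By (25), the means of $P_m$ and $P_{\tilde m}$ are at a distance $r_0\ge7r/8$. Let $H$ be the $L^2$ distance between the square roots of their densities. Let $\phi$ be the coordinate along the line through the two means, centered at their midpoint. It has second moment at most $\tau+r_0^2/4$ under each law. By Cauchy–Schwarz,
$$r_0^2=\Big(\int\phi\,d(P_m-P_{\tilde m})\Big)^2\le H^2\cdot2\int\phi^2\,d(P_m+P_{\tilde m})\le H^2(4\tau+r_0^2).$$
Thus $H^2\ge\frac12\min\{1,r_0^2/(4\tau)\}\ge\frac12\min\{1,L^2r^2\}$.

Relative entropy dominates the squared $L^2$ distance between square roots of densities. With $\bar P=\mathbb EP_M$, we get
$$I_P\ge\mathbb E\big\|\sqrt{P_M}-\sqrt{\bar P}\big\|_2^2\ge\frac12\mathbb E\big\|\sqrt{P_M}-\sqrt{P_{\tilde M}}\big\|_2^2\ge\mathbb E\min\Big\{\frac14,\frac{L^2\|M-\tilde M\|^2}4\Big\}.$$
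The middle step holds because the mean minimizes expected squared distance in $L^2$. Comparison with (26) gives $I_P\ge I_Q$. ∎

*Proof of (22).* By (11), we may assume $\lambda\ge\lambda'$. Put $u_1=1600d^3\lambda\Lambda'^2$, and note that $\lambda u_1\ge d$. By (18),
$$W\succeq_{\rm ln}W(u_1,0,\lambda).$$
Let $N_1$ be the noise of the latter channel. By (4), $\mathbb Ee^{s\cdot N_1}\le e^{\lambda\|s\|^2/u_1}$ whenever $\|s\|\le u_1$. Apply this to the $2^d$ vectors $s\in\{\pm40d\Lambda'\}^d$, for which $\|s\|^2=u_1/\lambda\le u_1^2$. Summing gives $\mathbb Ee^{40d\Lambda'\|N_1\|}\le2^de$. By Jensen's inequality,
$$\mathbb Ee^{2\Lambda'\|N_1\|}\le(2^de)^{1/(20d)}\le(2e)^{1/20}<\tfrac{11}{10}.$$
Now (6) and (23), with $L=\Lambda'$, give $W(u_1,0,\lambda)\succeq_{\rm mc}W'$. ∎

Since $a\to\infty$ as $u\to\infty$, statements (13), (15)–(18) and (22) prove every entry of Table I.

For a common parallel drift, and in particular within the VDFAP family, (11), (13) and (14) give two of the orders exactly:
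$$W\succeq_{\rm deg}W'\iff W\succeq_{\rm ln}W'\iff u\ge u'\text{ and }\lambda\le\lambda'\qquad(w=w'). \tag{27}$$
By (22), the more capable order is strictly weaker even within that family.

### D. The Critical Drift near Equal Distances

Off resonance, degradedness is attainable at every shorter distance but not at equal distance. We now measure this transition. Fix $W'$ and a nonresonant $w$. For $0<\delta<\lambda'$, let
$$u^*(\delta)=\inf\{u>0:\ W(u,w,\lambda'-\delta)\succeq_{\rm deg}W'\}.$$
Define the real function $G_\theta$ and the number $\gamma(\theta)$ by
$$G_\theta(\xi)=\frac1{(2\pi)^d}\int e^{-\|\omega\|+i\theta\cdot\hat\omega-i\omega\cdot\xi}\,d\omega,\qquad\gamma(\theta)=-\inf_\xi G_\theta(\xi).$$
Note that $G_0$ is the Cauchy density. For nonresonant $\theta$ we have $\gamma(\theta)>0$, and as $\delta\downarrow0$,
$$u^*(\delta)=u'+\frac1{\lambda'}\log\frac{\gamma(\theta)}{f'(0)\,\delta^d}+o(1). \tag{28}$$
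The proof is in Appendix C.

For $d=1$, direct integration gives
$$G_\theta(\xi)=\frac{\cos\theta+\xi\sin\theta}{\pi(1+\xi^2)},\qquad\gamma(\theta)=\frac{\sin^2(\theta/2)}\pi.$$
Since $f'(0)=e^{\lambda'u'}a'K_1(\lambda'a')/\pi$, formula (28) becomes
$$u^*(\delta)=\frac1{\lambda'}\log\frac{\sin^2(\theta/2)}{\delta\,a'K_1(\lambda'a')}+o(1). \tag{29}$$
The numerator vanishes exactly at the resonances, where $u^*(\delta)$ stays bounded by (11) and (17).

## V. Conclusion

We have determined when a sufficiently strong vertical drift makes one FAP channel dominate another. For mutual information it always does, so one finite drift matches the reference capacity under every covariance constraint at once. For the less noisy order it compensates for any parallel drift, but for no extra distance. For exact simulation at equal distance, it compensates for a different parallel drift only in two spatial dimensions, and only when $\lambda(w'-w)\in2\pi\mathbb Z$.

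The constants in our sufficient conditions are not optimized. Apart from (27) and the asymptotic formula (28), we have not determined the exact threshold drifts.

## Appendix A: Derivation of the Basic Estimates

We have $\rho=K_{\nu-1}/K_\nu$. The representation $K_\mu(t)=\int_0^\infty e^{-t\cosh x}\cosh(\mu x)\,dx$ shows that $K_\mu(t)$ is even in $\mu$, increasing in $|\mu|$ and log-convex in $\mu$. With the Bessel recurrence, this gives
$$1\le\frac{K_\nu}{K_{\nu-1}}\le\frac{K_{\nu+1/2}}{K_{\nu-1/2}}=\frac{K_{\nu-3/2}}{K_{\nu-1/2}}+\frac dt\le1+\frac dt.$$
This is the first part of (5). The second part follows from
$$\int_{a'r}^{ar}\rho(t)\,dt\ge\int_0^{br}\frac{t\,dt}{t+d}\ge\frac{b^2r^2}{2(br+d)}.$$

For (6), put $s=(\|n\|^2+\lambda^2)^{1/2}$. Then
$$\nabla\log f(n)=w-n\,\Psi(s),\qquad\Psi(s)=\frac{a\rho(as)}s+\frac{d+1}{s^2}.$$
The gradient bounds follow from $\rho\le1$ and $\|n\|/s^2\le1/(2\lambda)$. Bessel's equation gives $d\rho/dt=\rho^2-1+(d/t)\rho$, whose absolute value is at most $1+d/t$. Hence
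$$\|\nabla^2\log f\|\le\Psi+s\Big|\frac{d\Psi}{ds}\Big|\le a^2+\frac{(d+2)a}\lambda+\frac{3(d+1)}{\lambda^2}\le\Lambda^2.$$

Estimate (7) follows from (3) and $\kappa(t)\asymp(1+t)^{d/2}e^{-t}$.

For (8), let $s\in\mathbb R^d$ and $v=w+s$, so that $S^2=a^2+\|\omega\|^2-\|v\|^2-2i\,v\cdot\omega$. Then
$$\operatorname{Re}(S^2)\ge\|\omega\|^2,\qquad|S^2|\le a^2+\|\omega\|^2+\|v\|^2.$$
Both bounds on $\operatorname{Re}S$ follow from $2(\operatorname{Re}S)^2=|S^2|+\operatorname{Re}(S^2)$. Finally, with $S_0=\|\omega\|-i\,v\cdot\hat\omega$, we have $0\le S^2-S_0^2\le a^2$ and $|S+S_0|\ge2\|\omega\|$. This gives the last bound.

## Appendix B: Construction of the Resonant Degrading Noise

Let $d=1$ and $\lambda=\lambda'$. By reflection, assume $w'-w=\Delta=2\pi\ell/\lambda$ with an integer $\ell\ge1$. Put $L=a'+\Delta$ and $c=3L$, so that $c>|w'|$. Consider
$$E(s)=1+\frac{64c^3}{(c-s)^3}=\frac{(5c-s)(s+c+2\sqrt3\,ic)(s+c-2\sqrt3\,ic)}{(c-s)^3}.$$
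By the first expression, $\chi(\omega)=E(w'+i\omega)/E(w')$ is the CF of a mixture of an atom at $0$ and a gamma law of shape $3$ and rate $c-w'$. We show that $R/\chi^\ell$ is an infinitely divisible CF. Then $R$ is a CF, and (17) follows from (12).

For $\operatorname{Re}\beta>0$, Frullani's formula gives
$$\frac\beta{\beta-i\omega}=\exp\int_0^\infty(e^{i\omega z}-1)\frac{e^{-\beta z}}z\,dz.$$
Applying it to each linear factor of $E$ yields
$$\chi(\omega)=\exp\int_{\mathbb R}(e^{i\omega z}-1)\frac{2e^{w'z}q(z)}z\,dz,\qquad q(z)=\begin{cases}\frac12(3e^{-cz}-e^{-5cz}),&z\ge0,\\ e^{cz}\cos(2\sqrt3\,cz),&z<0.\end{cases}$$
With $r=|z|$, we have $|q(z)|\le\frac32e^{-cr}$ and $|q(z)-1|\le4cr$.

Since $2\ell=\lambda\Delta/\pi$, formula (10) shows that $R/\chi^\ell$ has a Lévy–Khintchine representation with density
$$\frac{\lambda e^{w'z}}{\pi z^2}\Big[\kappa(a'r)-\Delta z\,q(z)-e^{-\Delta z}\kappa(ar)\Big]. \tag{30}$$
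This density has a finite absolute second moment. It remains to show that it is nonnegative.

Put $\tilde q=q(z)/\kappa(a'r)$ and $x=\Delta z\tilde q$. By (5), $e^{-a'r}\le\kappa(a'r)\le1$. Therefore
$$|\tilde q|\le\tfrac32e^{-2Lr},\qquad|x|\le\tfrac3{4e}<\tfrac12,\qquad|\tilde q-1|\le\min\{\tfrac{27}2Lr,\tfrac52\}.$$
Also $x^2\le\min\{\frac94\Delta Lr^2,\frac34\Delta r\}$. Since $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$,
$$\log(1-x)+\Delta z\ge-\Delta r\,|\tilde q-1|-x^2\ge-\min\{16\Delta Lr^2,\,4\Delta r\}.$$
Because $b\ge16\sqrt{\Delta L}\ge16\Delta$, the right side is at least $-\frac14\min\{b^2r^2,br\}$. By (5),
$$1-x\ge e^{-\Delta z}\frac{\kappa(ar)}{\kappa(a'r)}.$$
This says that the bracket in (30) is nonnegative. ∎

## Appendix C: Calculation of the Critical Drift

The function $G_\theta$ is continuous and vanishes at infinity. Suppose it were nonnegative. Its Fourier transform is bounded, so $G_\theta$ would be integrable. Then $e^{-\|\omega\|+i\theta\cdot\hat\omega}$ would have a nonnegative limit at $\omega=0$, which forces resonance. Hence $\gamma=\gamma(\theta)>0$.

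Fix $\alpha>0$, put $\lambda=\lambda'-\delta$, and choose $u$ so that
$$e^{\lambda'u'-\lambda u}=\alpha\delta^d. \tag{31}$$
Thus $u\to\infty$ and $\delta a^2\to0$ as $\delta\downarrow0$. By (8), $R$ is integrable. By (12) and Bochner's theorem, degradedness holds exactly when the inverse Fourier transform $\varphi$ of $R$ is nonnegative.

We show that, for small $\delta$, this fails if $\alpha\gamma>f'(0)$ and holds if $\alpha\gamma<f'(0)$. Formula (28) then follows from (31), monotonicity in $u$, and $\delta u\to0$. Constants $C$ below do not depend on $\delta$.

*Step 1: A uniform expansion.* Fix a channel $\bar W=W(\bar u,w',\lambda')$ and a number $A\ge0$ with $A+\|w'\|<\bar a$. Let $\bar\varphi$ be the inverse transform of $\bar\Phi/\Phi$, and put $\bar\alpha=\alpha e^{\lambda'(\bar u-u')}$. We claim that, uniformly in $x$,
$$e^{A\|x\|}\big(\bar\varphi(x)-\bar f(x)\big)=\bar\alpha\,G_\theta(x/\delta)+o(1). \tag{32}$$

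For $\|s\|\le A$ and small $\delta$, put $F(\omega)=(\bar\Phi/\Phi)(\omega-is)$. By (8),
$$|F(\omega)|\le\exp\Big\{\lambda'\bar u-\lambda u-\delta\|\omega\|+\lambda\big(\sqrt{a^2+\|\omega\|^2}-\|\omega\|\big)\Big\}. \tag{33}$$
Analyticity and this exponential decay justify a contour shift. It shows that $e^{s\cdot x}(\bar\varphi-\bar f)(x)$ is the inverse transform of $F-\bar\Phi(\cdot-is)$. We split $F$ at $\|\omega\|=a^2$.

For $\|\omega\|\le a^2$, using $a-u\le\|w\|$,
$$\sqrt{a^2+\|\omega\|^2}-\|\omega\|-u\le\|w\|-\tfrac12\min\{a,\|\omega\|\}\le\|w\|+\tfrac12-\tfrac12\sqrt{\|\omega\|}.$$
So $|F|\le Ce^{-\lambda'\sqrt{\|\omega\|}/4}$ on this set. Also $\Phi(\omega-is)\to1$ for each $\omega$. By dominated convergence, $F\,\mathbf 1_{\{\|\omega\|\le a^2\}}\to\bar\Phi(\cdot-is)$ in $L^1$.

For $\|\omega\|>a^2$, (31) and (33) give $|F|\le C\delta^de^{-\delta\|\omega\|}$. The last bound in (8) and dominated convergence then give
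$$\delta^{-d}F(\omega/\delta)\,\mathbf 1_{\{\|\omega\|>\delta a^2\}}\longrightarrow\bar\alpha\,e^{-\|\omega\|+i\theta\cdot\hat\omega}\quad\text{in }L^1.$$
Both limits are uniform in $\|s\|\le A$. Inverting them, and choosing $s$ with $s\cdot x=A\|x\|$, proves (32).

*Step 2: The unit ball.* Taking $\bar W=W'$ and $A=0$ gives, uniformly in $x$,
$$\varphi(x)=f'(x)+\alpha G_\theta(x/\delta)+o(1).$$
If $\alpha\gamma>f'(0)$ and $\xi$ minimizes $G_\theta$, then $\varphi(\delta\xi)<0$ for small $\delta$. So degradedness fails.

If $\alpha\gamma<f'(0)$, then $f'-\alpha\gamma$ is bounded below by a positive constant on a neighborhood of $0$. On the rest of the unit ball, $G_\theta(x/\delta)\to0$ uniformly. Hence $\varphi>0$ on the unit ball for small $\delta$.

*Step 3: The tails.* It remains to show that $\varphi/f'\to1$ uniformly on $\|x\|\ge1$. Take $A=\Lambda'+1$ and fix $\bar u>\max\{u',A+\|w'\|\}$. By Section III-A,
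$$f'=\Pi*\bar f,\qquad\varphi=\Pi*\bar\varphi,$$
where $\Pi$ is the compound Poisson law with integrable jump intensity $j_0=j'-\bar j$.

We first show that $\Pi$ has a density at most $Cf'$ on $\|y\|\ge\frac12$. By (7) and (10), $j_0\le j'\le C\varepsilon^{-d-1}f'$ on $\|z\|\ge\varepsilon$, for $0<\varepsilon\le1$. Weak stability and (7) give $f'*f'\le Cf'$. Splitting $j_0$ at $\|z\|=1$, and using (6) on the inner part, gives $j_0*f'\le Cf'$.

If $k$ jumps sum to $y$ and $\|y\|\ge\frac12$, one of them has length at least $1/(2k)$. Therefore
$$j_0^{*k}(y)\le Ck(2k)^{d+1}\big(f'*j_0^{*(k-1)}\big)(y)\le k(2k)^{d+1}C^kf'(y).$$
Summing with weights $1/k!$ proves the density bound.

Now put $\mathcal E=\bar\varphi-\bar f$, so that $\varphi-f'=\Pi*\mathcal E$. For $\|x\|\ge1$, the density bound and (6) give
$$|\varphi(x)-f'(x)|\le\sup_{\|y\|<1/2}|\mathcal E(x-y)|+Cf'(x)\int e^{\Lambda'\|z\|}|\mathcal E(z)|\,dz.$$
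By (32), the supremum is $o(1)\,e^{-A\|x\|}$. This is $o(f'(x))$, because $f'(x)\ge f'(0)e^{-\Lambda'\|x\|}$. The integral tends to zero by (32) and dominated convergence, since $A>\Lambda'$. Thus $\varphi>0$ on $\|x\|\ge1$ for small $\delta$, which completes the proof of (28). ∎
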